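# Dataloops at Any Speed: Sharp Error Bounds for Dataset Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient Dataloops refines a noisy dataset by alternately training a diffusion model on it and using that model to remove part of the noise. We determine how much error this feedback can accumulate on a finite dataset, when training is by likelihood and each loop continues from the previous restoration. For every model class, the error is at most an integral, over noise levels, of the square root of the class's minimax log-loss regret. The bound does not depend on the number of loops or on their spacing. It needs only that the first model fits the data as well as the truth does and that finetuning never increases the loss. It is sharp up to a universal constant, even for exact maximum likelihood. For the unrestricted model on $n$ points in $\mathbb R^d$, the worst-case kernel error is $n^{-1/2}+n^{-2/d}$ up to logarithms, under every schedule. Refinement with this model thus keeps the optimal rate exactly up to dimension four.

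## 1 Introduction

Generative models are increasingly used to repair the data they are trained on. This is risky, because a model trained on its own outputs can drift away from the real distribution (Alemohammad et al., 2024). Ambient Dataloops (Rodriguez-Munoz et al., 2026a) manages the risk by proceeding gradually. Each loop removes part of the noise, and the model is then finetuned on the partly restored samples.

Gradual denoising has a cost of its own. Smaller steps require more loops, and each loop fits a model to the same points that the model is about to move. Rodriguez-Munoz et al. find that very slow schedules perform worse, and they attribute this to accumulated errors. This raises a question: *if a finite dataset is denoised in arbitrarily many small steps, with retraining after each one, how much error can accumulate?*

We show that errors add up across octaves of noise, while the cost of one octave is bounded however many loops it contains. There are three results.

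- **Upper bound.** Let $R(\epsilon)$ be the minimax regret of the model class at noise level $\epsilon$. After re-noising to the original level $\sigma$, the law of the whole refined dataset is within Wasserstein distance $5\int_0^\sigma\sqrt{R(\epsilon)}\,d\epsilon$ of the law of the real one (Theorem 4.1).
- **Matching lower bound.** For every regret profile between $\log n$ and $n$, some well-specified class attains this integral up to a constant, although a single loop with the same class is accurate (Theorem 4.3).
- **A critical dimension.** If the model is unrestricted, and hence free to memorize, refinement preserves the rate $n^{-1/2}$ up to logarithms for $d\le4$. For $d\ge5$ the worst-case rate is $n^{-2/d}$, and no schedule avoids it (Theorem 4.4).

## 2 Background and Related Work

**Notation.** Let $\phi_\epsilon$ be the density of $\mathcal N(0,\epsilon^2I)$, and let $Z$ denote an independent standard Gaussian. A model is a distribution $\mu$ on $\mathbb R^d$. Its likelihood for a dataset $y\in\mathbb R^{nd}$ at noise level $\epsilon$ is
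$$f_{\mu,\epsilon}(y)=\prod_{i=1}^n(\mu*\phi_\epsilon)(y_i).$$

**Ambient training as likelihood training.** Let $h_\mu$ be the exact denoiser of $\mu$. For $\tau>\epsilon$, put $\alpha=1-\epsilon^2/\tau^2$ and $x_i=y_i+\sqrt{\tau^2-\epsilon^2}\,Z_i$. The reweighted ambient loss used in Dataloops, due to Daras et al. (2024), is
$$\ell_\tau(\mu)=\alpha^{-2}\sum_i\mathbb E\|\alpha h_\mu(x_i,\tau)+(1-\alpha)x_i-y_i\|^2 .$$
Tweedie's formula, the heat equation and Gaussian integration by parts give
$$\frac{d}{d\tau}\mathbb E\log f_{\mu,\tau}(x)=\frac{\ell_\tau(\mu)}{\tau^3}-\frac{nd\,\tau}{\tau^2-\epsilon^2}.$$
For compactly supported $\mu,\mu'$, it follows that $\int_\epsilon^\infty(\ell_\tau(\mu)-\ell_\tau(\mu'))\tau^{-3}d\tau=\log(f_{\mu',\epsilon}(y)/f_{\mu,\epsilon}(y))$. This is the likelihood weighting of Song et al. (2021). We adopt it, so the training loss is $-\log f_{\mu,\epsilon}(y)$.

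**Refinement loops.** Alternating restoration and training goes back to stochastic EM (Celeux and Diebolt, 1985), whose parametric asymptotics are studied by Nielsen (2000). Diffusion versions include Rozet et al. (2024), Lu et al. (2025) and Hosseintabar et al. (2025). All of these return to the original observations in every round. Rodriguez-Munoz et al. (2026b) analyze a single transport step. The closest dynamics are those of Smart et al. (2026), who move noisy particles along a kernel score re-estimated from the particles. They prove consistency in an iterated limit, under a condition they verify for Gaussian priors. Refitting while imputing also underlies martingale posteriors (Fong et al., 2023).

**Error propagation.** Khelifa et al. (2026) study how errors propagate through recursively trained diffusion models. For accumulating synthetic data, Barzilai and Shamir (2025) prove that iterated maximum likelihood is consistent in smooth parametric models, once the sample size is polylogarithmic in the number of rounds. They also construct classes in which a memorizing component misleads the estimator, and our lower bound uses a related device. We know of no earlier finite-sample bound for gradual denoising with retraining that is uniform over schedules.

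## 3 Method

**Problem setting.** The dataset $Y^0\in\mathbb R^{nd}$ has density $q$ and nominal noise level $\sigma$. In the main case, $q=f_{p,\sigma}$ for an unknown clean distribution $p$. We fix a model class $\mathcal M$ and a schedule $\sigma=\sigma_0>\dots>\sigma_L\ge0$, and write
$$r_l=\sigma_{l+1}^2/\sigma_l^2,\qquad v_l=\sigma_{l+1}^2(1-r_l).$$

**Algorithm.** For $l=0,\dots,L-1$:

⋄ **Model training.** Choose $\mu_l\in\mathcal M$ by any measurable rule based on $Y^0,\dots,Y^l$ and an independent random seed.

⋄ **Dataset restoration.** Independently for each $i$, draw $X_i$ from the posterior proportional to $\phi_{\sigma_l}(Y_i^l-x)\mu_l(dx)$, and set
$$Y_i^{l+1}=X_i+r_l(Y_i^l-X_i)+\sqrt{v_l}\,Z_i. \tag{1}$$

Equation (1) is the exact reverse diffusion of $\mu_l$ from level $\sigma_l$ to level $\sigma_{l+1}$. When $\sigma_L=0$, we write $\nu$ for the empirical distribution of the refined dataset $Y^L$.

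**Which dataset is restored.** Algorithm 1 of Rodriguez-Munoz et al. (2026a) restarts every restoration from $Y^0$. We study the variant in their Appendix C.4, which continues from $Y^l$ and gave better conditional FID in all four of their comparisons. The two variants agree for one loop. Proposition 4.5 shows that our bound fails for the restarting variant.

**Potential limitations.** We assume exact denoisers, exact sampling and likelihood weighting. Accuracy is measured after smoothing, since unsmoothed Gaussian deconvolution has only logarithmic rates (Carroll and Hall, 1988). Our results quantify the harm that looping can do. They do not explain the optimization benefits observed for neural networks.

## 4 Theoretical Modeling

**Setting.** Define
$$M_\epsilon(y)=\sup_{\mu\in\mathcal M}f_{\mu,\epsilon}(y),\qquad R(\epsilon)=\log\int M_\epsilon(y)\,dy.$$
Here $R$ is the minimax log-loss regret (Shtarkov, 1987), which measures how much the class can overfit $n$ points at noise level $\epsilon$. It is nonincreasing, because $M_\epsilon\le M_{\epsilon'}*\phi_{\sqrt{\epsilon^2-\epsilon'^2}}$ for $\epsilon'<\epsilon$.

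The training rule enters only through its *slack*
$$\eta=\mathbb E\log^+\frac{q(Y^0)}{f_{\mu_0,\sigma}(Y^0)}+\sum_{l=1}^{L-1}\mathbb E\log^+\frac{f_{\mu_{l-1},\sigma_l}(Y^l)}{f_{\mu_l,\sigma_l}(Y^l)}.$$
The first term vanishes if the first model fits the data at least as well as the truth. The sum vanishes if finetuning never increases the training loss. In particular, $\eta=0$ for maximum likelihood when $q=f_{p,\sigma}$ with $p\in\mathcal M$.

**Prior results.** Lemma 4.2 of Rodriguez-Munoz et al. (2026a) controls one noising and denoising step between population distributions, given a log-Sobolev inequality and a bound on the score error. On a finite dataset, the difficulty is to control that error. The score is fitted to the points it moves, and after one loop those points are dependent. The following theorem assumes nothing about the score error.

**A bound for every schedule.**

**Theorem 4.1 (Accumulated error).** *Let $\widetilde Y=Y^L+\sqrt{\sigma^2-\sigma_L^2}\,Z$ be the refined dataset, re-noised to the original level. For every $n$, $d$, class, schedule and training rule,*
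$$W_2\big(\mathrm{Law}(\widetilde Y),q\big)\le\mathcal J:=5\int_0^\sigma\sqrt{\eta+R(\epsilon\vee\sigma_L)}\,d\epsilon,$$
*where $W_2$ uses the Euclidean norm on $\mathbb R^{nd}$.*

**Corollary 4.2.** *Let $q=f_{p,\sigma}$ and $\sigma_L=0$. For every $1$-Lipschitz $h:\mathbb R^d\to\mathbb R$,*
$$\Big\|\int h*\phi_\sigma\,d\nu-\int h*\phi_\sigma\,dp\Big\|_{L^2}\le\frac{\sqrt{\operatorname{Var}h(Y_1^0)}+\mathcal J}{\sqrt n}.$$

See Appendix A for the proofs, and for an extension of the theorem to unequal noise levels and clean samples. The main observation is that the likelihood ratios of successive restorations telescope.

For example, if $\eta=0$ and the model is described by $b$ bits, then $\mathcal J\le5\sigma\sqrt b$ after any number of loops. The noise being removed has norm about $\sigma\sqrt{nd}$. In general, the bound grows as the final noise level falls, and the speed of the schedule plays no role in it.

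**The integral is necessary.**

**Theorem 4.3 (Sharpness).** *Let $n$ exceed an absolute constant, and let $S:(0,\sigma]\to[\log n,n]$ be nonincreasing. There are a dimension $d$, a class $\mathcal M$ with $R\le3S$ on $(0,\sigma]$, and a truth $p\in\mathcal M$ whose first coordinate is identically zero, such that maximum likelihood training has the following properties.*

1. *For some schedule with $\sigma_L=0$ and $L\le2+\log_2n$, with probability at least $1/2$ every refined point has first coordinate at least $\frac1{17\sqrt n}\int_0^\sigma\sqrt{S(\epsilon)}\,d\epsilon$. Moreover,*
$$W_2\big(\mathrm{Law}(\widetilde Y),q\big)\ge\frac1{34}\int_0^\sigma\sqrt{S(\epsilon)}\,d\epsilon.$$
2. *For the one-loop schedule $(\sigma,0)$, with probability at least $0.9$ every refined point has first coordinate in $[0,5\sigma/\sqrt n]$.*

See Appendix B for the proof. The class contains features that become visible only below certain noise levels, and overfitting each feature shifts the data in the same direction. With $S\equiv n$, looping gives an error of order $\sigma$ where a single restoration gives $O(\sigma/\sqrt n)$.

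**Models that can memorize.** Now let $\mathcal M$ contain all distributions on $\mathbb R^d$, and let each $\mu_l$ maximize the likelihood of $Y^l$. Then $R=\infty$. Even on a bounded region, a regret of order $\epsilon^{-d}$ would suggest the rate $n^{-1/d}$. The optimality conditions of the unrestricted model cancel this leading term.

Write $\hat\nu$ and $\hat p$ for characteristic functions. We use the maximum mean discrepancy with kernel $e^{-\|x-y\|^2/16}$:
$$\mathrm{MMD}(\nu,p)=\|\hat\nu-\hat p\|_{L^2(\Gamma)},\qquad\Gamma=\mathcal N(0,I/8).$$

**Theorem 4.4 (Dimension four).** *Let $n\ge2$, $\sigma\le1$ and $\sigma_L=0$, and let $q=f_{p,\sigma}$ with $p$ supported in the unit ball.*

1. *For every schedule,*
$$\mathbb E\,\mathrm{MMD}(\nu,p)\le C_d(\log n)^{(d+3)/2}\big(n^{-1/2}+n^{-2/d}\big).$$
*The same bound holds with any of the models $\mu_l$ in place of $\nu$.*
2. *For each $\delta>0$ there is $\gamma=\gamma(d,\delta)\in(0,1]$ with the following property. If $p$ is uniform on the unit ball and $\sigma\le\gamma n^{-1/d}$, then for every schedule and every $\omega$,*
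$$\Big|\mathbb E\hat\nu(\omega)-\hat p(\omega)e^{-(\sigma^2+v)\|\omega\|^2/2}\Big|\le\delta\sigma^2\|\omega\|^2,\qquad v=\sum_lv_l\le\sigma^2. \tag{2}$$
*In particular, at $\sigma=\gamma(d,\frac1{16})\,n^{-1/d}$, every schedule has $\mathbb E\,\mathrm{MMD}(\nu,p)\ge c_dn^{-2/d}$.*

See Appendix C for the proof. It also shows that the original noisy data allow error $O_d(n^{-1/2})$ for all $\sigma\le1$, which is the optimal rate even for clean data. In the worst case, therefore, refinement loses at most logarithms when $d\le4$ and loses a power of $n$ when $d\ge5$.

Equation (2) gives the price of going slowly once the model memorizes. The original noise stays in the data, and the loops add further noise of variance $v$. If each loop divides the noise level by $\rho$, then $v\to\sigma^2/\rho^2$ as $L\to\infty$. Very slow schedules thus double the noise variance.

**Restarting from the original data.**

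**Proposition 4.5.** *Let $\mathcal M=\{w\delta_1+(1-w)\delta_{-1}:w\in[0,1]\}$, for which $R\le\log(n+1)$. Train by maximum likelihood with $\sigma_l=\sigma2^{-l}$, but start every restoration from $Y^0$. Then, almost surely, $\mu_l$ is a fixed point mass for all large $l$.*

This is the familiar absorption phenomenon of stochastic EM, and Appendix D gives the short proof. For the same class, continuing from the previous loop has error $O(\sqrt{\log n/n})$ in Corollary 4.2, however long it runs.

## 5 Conclusions and Future Work

When each restoration continues from the last one, the error of a Dataloop is controlled by how much the model can overfit at the noise levels it passes through, whatever the number of loops. Two questions remain open. The lower bound in Theorem 4.4 uses a noise level that shrinks with $n$, and we do not know the rate for fixed $\sigma$ and $d\ge5$. We also do not know whether Theorem 4.1 has an analogue for other weightings of the ambient loss.

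## A Proofs of Theorem 4.1 and Corollary 4.2

We use the inequality of Talagrand (1996): if $G$ is Gaussian with covariance $\preceq uI$, then $W_2^2(P,G)\le2u\,\mathrm{KL}(P\|G)$ for every $P$. The telescoping below is a form of the "be the leader" argument (Kalai and Vempala, 2005), and the sum over scales is in the style of Dudley (1967).

**Lemma A.1 (The removed noise is nearly Gaussian).** *Suppose $\sigma_l>0$.*

(a) *If $\eta=0$, the density of $Y^l$ is at most $M_{\sigma_l}$.*

(b) *For $k<l$ and $u=\sigma_k^2-\sigma_l^2$,*
$$W_2^2\big(\mathrm{Law}(Y^k),\mathrm{Law}(Y^l+\sqrt u\,Z)\big)\le2u\,\big(\eta+R(\sigma_l)\big).$$

*Proof.* For $l=0$, part (a) is immediate, so let $l\ge1$. Fix the seed, and let $\gamma_j$ be the density of $\mathcal N(0,(\sigma_j^2-\sigma_{j+1}^2)I_{nd})$. By Bayes' rule, $(Y^0,\dots,Y^l)$ has density
$$q(y^0)\prod_{j<l}\frac{f_{\mu_j,\sigma_{j+1}}(y^{j+1})}{f_{\mu_j,\sigma_j}(y^j)}\,\gamma_j(y^j-y^{j+1}).$$
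Regroup the factors other than the $\gamma_j$ as
$$\frac{q(y^0)}{f_{\mu_0,\sigma}(y^0)}\cdot\prod_{j=1}^{l-1}\frac{f_{\mu_{j-1},\sigma_j}(y^j)}{f_{\mu_j,\sigma_j}(y^j)}\cdot f_{\mu_{l-1},\sigma_l}(y^l).$$
Let $\Delta$ be the sum of the $\log^+$ of these ratios, so that $\mathbb E\Delta\le\eta$. The joint density is then at most
$$e^{\Delta}M_{\sigma_l}(y^l)\prod_{j<l}\gamma_j(y^j-y^{j+1}). \tag{3}$$
If $\eta=0$, then $\Delta=0$ almost surely. Integrating out $y^0,\dots,y^{l-1}$ and the seed proves (a).

For (b), assume the right side is finite. Let $\Pi$ be the path law that draws $y^l$ from $e^{-R(\sigma_l)}M_{\sigma_l}$ and then adds independent increments with densities $\gamma_j$. By (3) and convexity of KL over the seed,
$$\mathrm{KL}\big(\mathrm{Law}(Y^0,\dots,Y^l)\,\|\,\Pi\big)\le\eta+R(\sigma_l).$$
Pass to the pair $(Y^k,Y^l)$, apply the chain rule, and drop the nonnegative term for $Y^l$. This gives
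$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y^k\mid Y^l)\,\|\,\mathcal N(Y^l,uI)\big)\le\eta+R(\sigma_l).$$
Now apply Talagrand's inequality given $Y^l$, and average using the joint convexity of $W_2^2$. □

*Proof of Theorem 4.1.* Let $\epsilon_j=\sigma2^{-j}\vee\sigma_L$, and insert the levels $\epsilon_1,\dots,\epsilon_K$ into the schedule. At an inserted level keep the current model, and let later training ignore the inserted dataset. Reverse kernels of a fixed model compose, so this changes neither $\eta$ nor the joint law of the original datasets.

Let $Q_j$ be the law of the dataset at level $\epsilon_j$, re-noised to level $\sigma$. Then $Q_0=q$. Convolution does not increase $W_2$, and $\epsilon_j^2-\epsilon_{j+1}^2\le\frac34\sigma^24^{-j}$. By Lemma A.1(b) and the monotonicity of $R$,
$$W_2(Q_j,Q_{j+1})\le\sqrt{\tfrac32}\,\sigma2^{-j}\sqrt{\eta+R(\epsilon_{j+1})}\le4\sqrt{\tfrac32}\int_{\sigma2^{-j-2}}^{\sigma2^{-j-1}}\sqrt{\eta+R(\epsilon\vee\sigma_L)}\,d\epsilon.$$
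Since $4\sqrt{3/2}<5$, summing gives $W_2(q,Q_K)\le\mathcal J$.

If $\sigma_L>0$, then $Q_K=\mathrm{Law}(\widetilde Y)$ for large $K$. If $\sigma_L=0$, formula (1) for the last loop shows that $Q_K\to\mathrm{Law}(\widetilde Y)$ weakly. The claim then follows from the weak lower semicontinuity of $W_2$. □

*Proof of Corollary 4.2.* The function $H(y)=\frac1n\sum_ih(y_i)$ is $n^{-1/2}$-Lipschitz. Coupling $\widetilde Y$ optimally with a sample from $q$ gives
$$\|H(\widetilde Y)-\mathbb EH(Y^0)\|_{L^2}\le\Big(\mathcal J+\sqrt{\operatorname{Var}h(Y^0_1)}\Big)\Big/\sqrt n.$$
Take the conditional expectation given $Y^L$ and use Jensen's inequality. □

**Unequal noise levels.** Suppose sample $i$ has level $w_i\sigma_l$ at loop $l$, where $w_i\in[0,1]$, and is re-noised to level $w_i\sigma$. Define $f_{\mu,\epsilon}$ with the factors $(\mu*\phi_{w_i\epsilon})(y_i)$. If some $w_i=0$, assume that the models have densities and use the density of $\mu$ as that factor. In (3), the clean coordinates are then shared by all the $y^j$, and $\gamma_j$ is a Gaussian density on the remaining coordinates, with covariance $\preceq(\sigma_j^2-\sigma_{j+1}^2)I$. The rest of the proof of Theorem 4.1 is unchanged.

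## B Proof of Theorem 4.3

We first build a feature that can be overfitted at level $\epsilon$ and is invisible at level $2\epsilon$. Write $R_{\mathcal P}$ for the regret of a class $\mathcal P$.

**Lemma B.1 (Hidden blocks).** *Fix $n$ and $\epsilon,g>0$. There are compact classes $\mathcal P$ of distributions on finite sets, indexed by an integer $D$, with distinguished members $\pi$, for which*
$$\Lambda_\tau=\max_{\pi'\in\mathcal P}f_{\pi',\tau}/f_{\pi,\tau}$$
*lies in $[1,e^g]$ at every level $\tau$. As $D\to\infty$, we have $\Lambda_\epsilon\to e^g$ in probability under $f_{\pi,\epsilon}$, and $R_{\mathcal P}(2\epsilon)\to0$.*

*Proof.* Choose $m$ with $2^m\ge ne^{g/n}$, and put $a=2\epsilon\sqrt{\log D}$. Let $\pi$ be uniform on $\{\pm a\}^{m\times D}$, and let $b(x)\in\{\pm1\}^m$ list the products of the signs in each row. Let $\mathcal P$ consist of the distributions $w(b(x))\pi(dx)$, where $0\le w\le e^{g/n}$ and $w$ has average one. The likelihood ratio of one noisy point $y$ is $\mathbb E_\pi[w(b)\mid y]$, so $1\le\Lambda_\tau\le e^g$.

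At level $\epsilon$, the noise flips each sign with probability at most $D^{-2}$. The word read from the signs of $y$ therefore equals $b$ with probability at least $1-m/D$, and its posterior mass tends to one in probability. By the choice of $m$, some admissible $w$ equals $e^{g/n}$ on all $n$ words that are read. Hence $\Lambda_\epsilon\to e^g$.

At level $2\epsilon$, let $T$ be the posterior mean of a single sign. Then
$$1-\mathbb ET^2\ge\mathbb E(1-|T|)=2\,\mathbb P(Z>\sqrt{\log D})=D^{-1/2-o(1)}.$$
The posterior mean of a row product has second moment $(\mathbb ET^2)^D\to0$. The rows are conditionally independent, so the posterior of $b$ tends to the uniform law in probability. Thus $\Lambda_{2\epsilon}\to1$ in probability, and $e^{R_{\mathcal P}(2\epsilon)}=\mathbb E\Lambda_{2\epsilon}\to1$ by bounded convergence. □

**The schedule.** Put $S_j=S(\sigma2^{1-j})$ and $j_1=1$. Let $j_{k+1}$ be the first $j$ with $S_j\ge2S_{j_k}$, if one exists. This sequence ends after $K\le1+\log_2n$ terms. For $1\le k\le K$, set
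$$\sigma_k=\sigma2^{-j_k},\qquad g_k=S(2\sigma_k),\qquad a_k=\tfrac13\sigma_k\sqrt{g_k/n},\qquad\theta_k=a_1+\dots+a_k.$$
Also set $\sigma_{K+1}=0$ and $a_0=\theta_0=0$. Grouping the indices $j$ by the last $j_k\le j$ gives
$$\int_0^\sigma\sqrt S\le\sum_{j\ge2}\sigma2^{1-j}\sqrt{S_j}\le4\sqrt2\sum_k\sigma_k\sqrt{g_k}\le17\sqrt n\,\theta_K. \tag{4}$$

**The class.** Take $(\mathcal P_k,\pi_k)$ from Lemma B.1 with parameters $(\sigma_k,g_k)$. For $0\le k\le K$, define
$$\mathcal M_k=\{\delta_{\theta_k}\otimes\pi_1'\otimes\dots\otimes\pi_k'\otimes\pi_{k+1}\otimes\dots\otimes\pi_K:\ \pi_j'\in\mathcal P_j\}.$$
Let $\mathcal M=\bigcup_k\mathcal M_k$, and let $p$ be the only member of $\mathcal M_0$. As $D\to\infty$, uniformly in $\epsilon$,
$$R(\epsilon)\le\log(K+1)+\sum_kR_{\mathcal P_k}(\epsilon)\le\log(K+1)+\sum_{k:\,2\sigma_k>\epsilon}g_k+o(1).$$
Each term of the last sum is at most $S(\epsilon)$, and successive terms at least double. The sum is therefore at most $2S(\epsilon)$, and $R\le3S$ for large $n$ and $D$.

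**Two likely events.** Let $p_k$ be $p$ with its first coordinate shifted by $\theta_k$. Since $\eta=0$, Lemma A.1(a) bounds the density of $Y^l$ by $e^{g_1+\dots+g_K}\sum_kf_{p_k,\sigma_l}$. The prefactor does not depend on $D$. So for large $D$, with probability at least $3/4$,
$$\text{block $l$ of $Y^l$ has }\log\Lambda_{\sigma_l}>g_l/2\quad\text{for all }1\le l\le K. \tag{5}$$

Let $m_l$ be the average first coordinate of $Y^l$, and define $k_l$ by $\mu_l\in\mathcal M_{k_l}$. By (1),
$$m_l=r_{l-1}m_{l-1}+(1-r_{l-1})\theta_{k_{l-1}}+\zeta_l,$$
where $\zeta_l\sim\mathcal N(0,v_{l-1}/n)$ is independent of the past. Put $N_0=m_0$ and $N_l=r_{l-1}N_{l-1}+\zeta_l$. Then $N_l\sim\mathcal N(0,\sigma_l^2/n)$. The event
$$N_l\ge-a_l\quad\text{for all }1\le l\le K \tag{6}$$
fails with probability at most $\sum_le^{-g_l/18}$. This is at most $1/4$ for large $n$, because $g_l\ge2^{l-1}\log n$.

**Accumulation.** On the events (5) and (6), we show by induction that $k_l\ge l$ and $m_l-N_l\ge\theta_l-2a_l$. Both hold for $l=0$.

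For $l\ge1$, the inequalities $\sigma_l\le\sigma_{l-1}/2$ and $g_{l-1}\le g_l$ (or $a_0=0$) give $r_{l-1}a_{l-1}\le a_l/2$. The induction hypothesis then yields
$$m_l-N_l\ge\theta_{l-1}-2r_{l-1}a_{l-1}\ge\theta_l-2a_l.$$
By (6), $m_l\ge\theta_l-3a_l$.

Take any model in $\mathcal M_k$ with $k<l$. Move its first coordinate to $\theta_l$ and optimize its block $l$. The result lies in $\mathcal M_l$. The move lowers the log-likelihood by
$$\frac n{2\sigma_l^2}\big[(m_l-\theta_l)^2-(m_l-\theta_k)^2\big]\le\frac{9na_l^2}{2\sigma_l^2}=\frac{g_l}2,$$
where we used that the bracket is negative if $m_l\ge\theta_l$. By (5), optimizing the block gains strictly more. So the maximizer has $k_l\ge l$, which completes the induction.

With probability at least $1/2$, therefore, $k_K=K$ and all refined points have first coordinate $\theta_K$. This coordinate is always nonnegative, and its average over the dataset is $n^{-1/2}$-Lipschitz. Hence $W_2(\mathrm{Law}(\widetilde Y),q)\ge\sqrt n\,\theta_K/2$. Part 1 now follows from (4).

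**A single loop.** Since $\sigma\ge2\sigma_k$, every block has $\Lambda_\sigma\ge1$ and $\mathbb E\Lambda_\sigma\to1$. With probability tending to one, the blocks together gain at most $1/2$ in log-likelihood on $Y^0$. Comparing the maximizer with $p$ then gives $(m_0-\theta_{k_0})^2\le m_0^2+\sigma^2/n$, so $\theta_{k_0}\le2|m_0|+\sigma/\sqrt n$. Finally, $|m_0|\le2\sigma/\sqrt n$ with probability above $0.95$. This proves part 2. □

## C Proof of Theorem 4.4

Constants $C$ depend only on $d$. Write $s_l=\sigma_l^2$, so that $v_l=r_l(s_l-s_{l+1})$ and $\sum_lv_l\le\sigma^2$.

At loop $l$, condition on the past and abbreviate $y=Y^l$, $\mu=\mu_l$ and $s=s_l$. Draw an index $I$ uniformly, draw $X$ from the posterior given $y_I$, and put $U=y_I-X$. Let $\mathbb E_l$ denote expectation in this experiment.

### C.1 The residuals of the unrestricted model

**Lemma C.1.** *We have $X\sim\mu$ and $\mathbb E_l[e^{\lambda\cdot U}\mid X]\le e^{s\|\lambda\|^2/2}$ for all $\lambda$. Consequently,*
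$$\mathbb E_l[U\mid X]=0,\qquad\mathbb E_l[UU^\top\mid X]\preceq sI_d,\qquad\mathbb E_l\|U\|^4\le Cs^2.$$

*Proof.* We use the gradient function of Lindsay (1983),
$$F(x)=\frac1n\sum_i\frac{\phi_{\sigma_l}(y_i-x)}{(\mu*\phi_{\sigma_l})(y_i)}.$$
Differentiating the log-likelihood from $\mu$ towards $\delta_x$ gives $F\le1$ everywhere. Since $\int F\,d\mu=1$, we have $F=1$ $\mu$-almost everywhere. The law of $X$ is $F\mu=\mu$. Completing the square gives
$$\mathbb E_l[e^{\lambda\cdot U}\mid X]=e^{s\|\lambda\|^2/2}F(X+s\lambda)\le e^{s\|\lambda\|^2/2}.$$
The first two consequences follow by expanding at $\lambda=0$. The third is the usual sub-Gaussian moment bound. □

**Lemma C.2.** *For $A=C\sqrt{\log n}$ and $B=[-A,A]^{nd}$, every loop satisfies $\mathbb P(Y^l\notin B)\le1/n$. For $\epsilon\le1$ and $\tau=2A/\epsilon$,*
$$\log\int_BM_\epsilon\le C\tau^d\log^{d/2+1}(n\tau).$$

Entropy estimates of this kind are standard (Saha and Guntuboyina, 2020). We include a proof for completeness.

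*Proof.* By Lemma C.1, the convex function $t\mapsto\mathbb E_le^{\lambda\cdot(X+tU)}$ has derivative zero at $0$, so it is nondecreasing on $[0,1]$. By (1), loop $l$ therefore multiplies $\mathbb E\frac1n\sum_ie^{\lambda\cdot Y_i^l}$ by at most $e^{v_l\|\lambda\|^2/2}$. This quantity stays below $e^{\|\lambda\|+\|\lambda\|^2}$. Chernoff's bound and a union bound give $\mathbb P(Y^l\notin B)\le2dn\,e^{-(A-1)^2/4}\le1/n$.

For the second claim, rescale $[-A,A]^d$ to a unit cube, so that the noise level becomes $1/\tau$. Periodizing a mixture density increases it. The result is a probability density on the cube whose Fourier coefficients satisfy $|c_k|\le e^{-2\pi^2\|k\|^2/\tau^2}$.

The coefficients with $\|k\|_\infty>C\tau\sqrt{\log(n\tau)}$ have total modulus at most $1/(2n)$. Round the other $m\le C\tau^d\log^{d/2}(n\tau)$ coefficients to accuracy $1/(2nm)$. This divides the periodized densities into at most $(Cnm)^{2m}$ groups, each of sup-norm diameter at most $2/n$. If $g$ belongs to a group, the likelihood of every member is at most $\prod_i(g(y_i)+2/n)$, which has integral at most $e^2$. Sum over the groups. □

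Next put $V=U/2+\sqrt s\,Z/2$. Let $\pi'$ be the law of $(X,V)$ under $\mathbb E_l$, and define
$$\pi=\mu\otimes\mathcal N(0,\tfrac s2I_d),\qquad\kappa_l=\mathrm{KL}(\pi'\|\pi),\qquad\beta(s)=\min(1,n^{-1/2}s^{-d/4}).$$

**Lemma C.3.** *We have $\mathbb E\min(1,\sqrt{\kappa_l})\le C(\log n)^{(d+1)/2}\beta(s_l)$.*

*Proof.* Put $\epsilon=\sqrt{s/2}$. Given $I=i$, the pair $(X,V)$ follows the posterior under the prior $\pi$ and an observation $y_i$ of $X+V$ at noise level $\epsilon$. Let $w=d\pi'/d\pi$, and let $\mu'$ be the law of $X+V$ under $\pi'$. Then
$$\frac{(\mu'*\phi_\epsilon)(y_i)}{(\mu*\phi_{\sigma_l})(y_i)}=\mathbb E_l[w\mid I=i]\ge\exp\mathbb E_l[\log w\mid I=i].$$
This is the EM inequality (Dempster et al., 1977). Multiplying over $i$ and using that $\mu$ maximizes the likelihood gives
$$e^{n\kappa_l}\le M_\epsilon(y)/M_{\sigma_l}(y).$$

Since $\eta=0$, Lemma A.1(a) bounds the density of $Y^l$ by $M_{\sigma_l}$. Hence $\mathbb E[e^{n\kappa_l}1_{Y^l\in B}]\le\int_BM_\epsilon$. For $s\ge n^{-2/d}$, Jensen's inequality and Lemma C.2 yield
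$$\mathbb E\min(1,\kappa_l)\le\frac1n+\frac1n\log\Big(1+\int_BM_\epsilon\Big)\le\frac{C(\log n)^{d+1}}{n\,s^{d/2}}.$$
Take square roots. For smaller $s$ we have $\beta(s)=1$, and the claim is trivial. □

### C.2 The upper bound

Define
$$\Phi_l(\omega)=e^{s_l\|\omega\|^2/2}\,\frac1n\sum_ie^{\mathrm i\omega\cdot Y_i^l}.$$
Then $\Phi_L=\hat\nu$, while $\Phi_0$ has mean $\hat p$ and variance at most $e^{\|\omega\|^2}/n$. So $\mathbb E\|\Phi_0-\hat p\|_{L^2(\Gamma)}\le Cn^{-1/2}$. Projecting $\Phi_0$ onto the closed convex set of characteristic functions of distributions on the unit ball gives the estimator mentioned after Theorem 4.4.

We split $\Phi_L-\Phi_0$ into a martingale and a drift.

**The martingale.** Given the past, the points $Y_i^{l+1}$ are independent. By (1) and Lemma C.1, the average over $i$ of the conditional variance of $\omega\cdot Y_i^{l+1}$ is at most
$$\big((1-r_l)^2s_l+v_l\big)\|\omega\|^2=(s_l-s_{l+1})\|\omega\|^2.$$
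Since $t\mapsto e^{\mathrm it}$ is $1$-Lipschitz, the martingale has total variance at most $\|\omega\|^2e^{\|\omega\|^2}/n$. Its expected $L^2(\Gamma)$ norm is at most $Cn^{-1/2}$.

**The drift.** Put $\xi=2\omega\cdot V$ and $b=2s\|\omega\|^2$. Lemma C.1 gives $\mathbb E_l[\xi\mid X]=0$ and $\mathbb E_l\xi^2\le b$. For $t\in[0,1]$, define
$$\Psi(t)=e^{t^2s\|\omega\|^2/2}\,\mathbb E_le^{\mathrm i\omega\cdot(X+tU)}=e^{t^2b/2}\,\mathbb E_le^{\mathrm i\omega\cdot X+\mathrm it\xi}.$$
By (1), the drift at loop $l$ is $\Psi(r_l)-\Psi(1)$. Using $\mathbb E_l[\xi\mid X]=0$, we can write
$$\Psi'(t)=e^{t^2b/2}\,\mathbb E_l\big[e^{\mathrm i\omega\cdot X}\chi(\xi)\big],\qquad\chi(z)=(tb+\mathrm iz)e^{\mathrm itz}-\mathrm iz.$$
The function $\chi$ has mean zero under $\mathcal N(0,b)$, and $|\chi'(z)|\le2|z|+b$.

Apply data processing and Talagrand's inequality given $X$. They provide $\xi^*\sim\mathcal N(0,b)$, independent of $X$, with $\mathbb E_l(\xi-\xi^*)^2\le2b\kappa_l$. This second moment is also at most $4b$. Subtracting $\chi(\xi^*)$ and applying Cauchy–Schwarz gives
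$$|\Psi'(t)|\le e^{b/2}\,\mathbb E_l\big[(|\xi|+|\xi^*|+b)\,|\xi-\xi^*|\big]\le2b(2+\sqrt b)e^{b/2}\min(1,\sqrt{\kappa_l}).$$
Since $s\le1$, the drift at loop $l$ has modulus at most
$$(s_l-s_{l+1})\min(1,\sqrt{\kappa_l})\,G(\omega),\qquad G(\omega)=8\|\omega\|^2(1+\|\omega\|)e^{\|\omega\|^2}\in L^2(\Gamma).$$

Because $\beta$ is nonincreasing,
$$\sum_l(s_l-s_{l+1})\beta(s_l)\le\int_0^1\beta(s)\,ds\le C\big(n^{-1/2}\log n+n^{-2/d}\big).$$
Together with Lemma C.3, this proves the bound for $\nu$.

For the model $\mu_l$, apply this bound to the schedule $(\sigma_0,\dots,\sigma_l,0)$. By Lemma C.1, the empirical distribution it outputs has conditional mean $\mu_l$. Jensen's inequality completes part 1. □

### C.3 The lower bound

**Points move little.** By (1), $Y_i^{k+1}-Y_i^k=-(1-r_k)(Y_i^k-X_i)+\sqrt{v_k}Z_i$. Bound the first terms with Lemma C.1 and the triangle inequality, and add the variances of the Gaussian terms. This gives
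$$\Big(\mathbb E\frac1n\sum_i\|Y_i^l-Y_i^0\|^2\Big)^{1/2}\le\sqrt d\sum_k\frac{s_k-s_{k+1}}{\sqrt{s_k}}+\sqrt d\,\sigma\le3\sqrt d\,\sigma.$$

**Most points stay isolated.** Fix $l$ and $T>0$. Call $i$ *good* if $\|Y_i^l-Y_i^0\|\le T\sigma$ and no other point of $Y^0$ lies within $4T\sigma$ of $Y_i^0$. The density of $Y_j^0$ is at most the reciprocal of the volume of the unit ball. So the expected fraction of bad indices is at most $9d/T^2+(4T\gamma)^d$.

Call $i$ *crowded* if another point of $Y^l$ lies within $T\sigma$ of $Y_i^l$. Good points of $Y^l$ are more than $2T\sigma$ apart. A good point can therefore be crowded only by a bad one, and each bad point crowds at most one good point. Thus the crowded fraction $\alpha$ is at most twice the bad fraction.

**Isolated points are memorized.** Let $(I',U')$ be a conditionally independent copy of $(I,U)$ given $X$. Then $U-U'=y_I-y_{I'}$. Unless $I$ is crowded, this vector is either zero or longer than $T\sigma\ge T\sqrt s$. By Lemma C.1,
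$$2\mathbb E_l\|U\|^2=\mathbb E_l\|U-U'\|^2\le\frac{\mathbb E_l\|U-U'\|^4}{T^2s}+\sqrt{\alpha\,\mathbb E_l\|U-U'\|^4}\le Cs\,(T^{-2}+\sqrt\alpha).$$
Choose $T$ large and then $\gamma$ small, depending only on $d$ and $\delta$. Then $\mathbb E\,\mathbb E_l\|U\|^2\le\delta s_l$ at every loop of every schedule.

**Conclusion.** Let $\psi_l=\mathbb E\frac1n\sum_ie^{\mathrm i\omega\cdot Y_i^l}$. Since $\mathbb E_l[U\mid X]=0$, for $t\in[0,1]$ we have
$$\Big|\frac d{dt}\mathbb E_le^{\mathrm i\omega\cdot(X+tU)}\Big|=\Big|\mathbb E_l\big[(\omega\cdot U)e^{\mathrm i\omega\cdot X}(e^{\mathrm it\omega\cdot U}-1)\big]\Big|\le\|\omega\|^2\,\mathbb E_l\|U\|^2.$$
Integrating over $[r_l,1]$ and using (1) gives
$$\big|\psi_{l+1}-e^{-v_l\|\omega\|^2/2}\psi_l\big|\le\delta(s_l-s_{l+1})\|\omega\|^2.$$
Iterating from $\psi_0=\hat p(\omega)e^{-\sigma^2\|\omega\|^2/2}$ proves (2).

For $\|\omega\|\le1$, we have $|\hat p(\omega)|\ge1/2$ and $1-e^{-(\sigma^2+v)\|\omega\|^2/2}\ge\sigma^2\|\omega\|^2/4$. With $\delta=1/16$, equation (2) gives $|\mathbb E\hat\nu(\omega)-\hat p(\omega)|\ge\sigma^2\|\omega\|^2/16$ on this ball. By Jensen's inequality,
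$$\mathbb E\,\mathrm{MMD}(\nu,p)\ge\|\mathbb E\hat\nu-\hat p\|_{L^2(\Gamma)}\ge\sigma^2/C.$$
Taking $\sigma=\gamma n^{-1/d}$ proves part 2. □

## D Proof of Proposition 4.5

Let $P_w(x)$ be the probability of the labels $x\in\{\pm1\}^n$. Then $M_\epsilon(y)\le\sum_x\max_wP_w(x)\,\phi_\epsilon(y-x)$. Grouping the $x$ by their number of positive entries gives $e^{R(\epsilon)}\le n+1$.

Condition on $Y^0$, and let $X^l$ be the labels drawn in loop $l$. With restarting, $Y^{l+1}-X^l$ equals $4^{-l-1}(Y^0-X^l)$ plus Gaussian noise of standard deviation at most $\sigma2^{-l-1}$. By Borel–Cantelli, almost surely $Y^{l+1}$ has the signs $X^l$ for all large $l$.

Whatever the current weight $w$, the heavier atom has posterior probability at least some $c(Y^0)>0$ for each sample. So in each loop all labels agree with conditional probability at least $c(Y^0)^n$. Almost surely, this happens infinitely often.

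Take a sufficiently late such loop, say with all labels equal to $1$. All points of $Y^{l+1}$ are then positive, so the likelihood is strictly increasing in $w$ and $\mu_{l+1}=\delta_1$. The next labels are again all equal to $1$, and the argument repeats at every later loop. □
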